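# The Price of Parsimony in the Factor Zoo

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many factors, and how much data, are needed to price assets out-of-sample as well as the best $k$-factor model in a zoo of $K$ factors. Mispricing is the largest pricing error beyond the bid-ask spread. For procedures that use $T$ observations and may keep $k+s$ factors, the minimax excess mispricing is of order

$$
\varepsilon+\min\Big\{\varepsilon\sqrt{\tfrac{k}{s+1}},\ \tfrac{1}{\sqrt k}\Big\},\qquad \varepsilon=\sqrt{\tfrac{\log K}{T}} .
$$

Keeping exactly $k$ factors can therefore force a fourth-root rate of convergence, whereas keeping $2k$ restores the square-root rate and removes all dependence on $k$. The rate is attained by selecting a best subset and then repairing it, on held-out data, with $s$ test assets. We assume independent and identically distributed observations, bounded fourth moments, a fixed gain-loss bound, and test assets that may serve as factors. The bounds match for large zoos with $k^2\le K\le e^T$, when $T$ and the loadings are at most polynomial in $K$. No eigenvalue, identification, or correct-specification condition is needed.

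**Keywords:** Asset pricing, factor selection, bid-ask spreads, gain-loss ratio, minimax rates

## 1 Introduction

Small factor models are chosen from a large menu (Cochrane, 2011) using short samples. Bakshi, Christensen, Crosby, and Gao (2025), henceforth BCCG, show that the search can be carried out by mixed-integer optimization, while respecting bid-ask spreads and a bound on the gain-loss ratio. They prove consistency when the menu is fixed and the sample grows. In their application, however, 64 factors and 203 test assets are fitted to 312 months. A search on this scale can find a model that prices the sample by luck.

This leaves a basic question: How closely can any method approach the out-of-sample pricing performance of the best $k$-factor model, and how does the answer depend on the number of factors the method may keep? This paper gives the answer up to constants, under the conditions summarized in the abstract and stated in Sections 2 and 3.

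**The price of parsimony.** We measure mispricing by the amount by which quotes must be widened before a stochastic discount factor (SDF) prices every test asset. Suppose we wish to come within $\delta$ of the best $k$-factor model, with $\delta$ small relative to $1/\sqrt k$, and may keep $k+s$ factors. The necessary and sufficient sample size, in the worst case, is of order

$$
\Big(1+\frac{k}{s+1}\Big)\frac{\log K}{\delta^2}. \tag{1}
$$

At $s=0$, this is the familiar cost of searching over $K^k$ models. At $s=k$, it is only the cost of estimating $K$ means. The statistical cost of the search can thus be paid in factors instead of years of data, and (1) is the exchange rate.

The reason is that luck in model selection is a budget shared by all test assets. A search over $K^k$ models can conceal pricing errors of total squared size about $k\log K/T$. The budget may be spent on one asset, which is then badly mispriced, but it cannot be spent in full on many unrelated assets. Adding $s$ suitably chosen assets to the model leaves errors of squared size $k\log K/((s+1)T)$.

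**Methodology.** Our procedure selects a best subset, repairs it on fresh data, and validates the repair. The output is piecewise linear in at most $k+s$ factors and obeys the gain-loss bound in every state. Our lower bound covers every function of $k+s$ factors that obeys this bound. Hence the gain comes from the extra factors, and neither nonlinearity nor bagging can replace them. Giving the in-sample problem a larger budget is not a substitute either: we construct markets in which its error grows like the square root of the budget.

**Related work.** Our setting is that of BCCG, who build on Hansen and Jagannathan (1997) and Bernardo and Ledoit (2000). Korsaye, Quaini, and Trojani (2025) develop the duality between trading frictions and penalized portfolio problems, a form of which we use. Feng, Lan, Wang, and Zhang (2026) add hard-to-price assets to a model one at a time and prove selection consistency. Kozak, Nagel, and Santosh (2020), Didisheim, Ke, Kelly, and Malamud (2023), and Afsharhajari and Li (2026) compare sparse and dense SDFs. To our knowledge, the trade-off (1) is new.

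There is no such trade-off in sparse regression under squared loss, where the cost $k\log(K/k)/T$ binds dense estimators too (Raskutti, Wainwright, and Yu, 2011). In that literature, extra variables are used to ease computation (Shalev-Shwartz, Srebro, and Zhang, 2010).

The closest mathematical precedents concern matching many moments. Trevisan, Tulsiani, and Vadhan (2009) show that $O(\delta^{-2})$ test functions suffice to match all tests to within $\delta$, which is the origin of our term $1/\sqrt k$. Hébert-Johnson, Kim, Reingold, and Rothblum (2018) and Kim, Ghorbani, and Zou (2019) repair predictors by adding violated tests. Hu, Peale, and Reingold (2022) and Lu, Noarov, and Roth (2026) study the sample complexity of such tasks. Our question differs in that we cap the number of variables in the output and compete with the best small model.

The remainder of the paper proceeds as follows. Section 2 presents the setting and the procedure. Section 3 states the guarantees. Section 4 concludes. Appendix A covers other model classes and serial dependence, and Appendix B contains the proofs.

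## 2 Methodology

Sections 2.1 and 2.2 define mispricing and regret. Section 2.3 describes the procedure.

### 2.1 Model and Mispricing

A *market* consists of test payoffs $\mathbf Z=(Z_1,\dots,Z_N)$, a vector $\mathbf f$ of at most $K$ candidate factors, their unknown joint distribution, and known bid and ask prices $\underline p_i\le\overline p_i$. Prices are forward prices, so the first asset is a bond with $Z_1=\underline p_1=\overline p_1=1$. A short-sale constraint may be represented by $\underline p_i=-\infty$.

Fix a gain-loss bound $b^2$ with $b>1$, and let

$$
a=1/b,\qquad D=b-a,\qquad \langle v\rangle=\min\{b,\max\{a,v\}\}.
$$

As in Problem 2 of BCCG, an SDF (scaled by the risk-free return) must take values in $[a,b]$. The *mispricing* of an SDF $y$ is

$$
M(y)=\max_{i\le N}\ \operatorname{dist}\big(\mathbb E[yZ_i],\,[\underline p_i,\overline p_i]\big). \tag{2}
$$

This is the largest abnormal payoff, net of trading costs, per unit of gross position. The SDF is *admissible* if $M(y)=0$. When $y$ is estimated, the expectation in (2) is over a new observation, so $M$ measures out-of-sample performance.

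**Assumption 1** *(i) The data are $T\ge2$ independent copies of $(\mathbf f,\mathbf Z)$. (ii) $\mathbb E[Z_i^4]\le1$ and $\mathbb E[f_j^2]\le1$ for all $i,j$. (iii) Every risky test payoff is also a candidate factor. (iv) An admissible SDF with values in $[a,b]$ exists.*

The zoo may also contain nontraded, weak, or redundant factors. Part (iv) rules out good deals and does not require any factor model to be correct. It implies $M(y)\le D$ for every SDF $y$.

### 2.2 Procedures and Regret

Fix a bound $B\ge2b$ on loadings. A *$k$-factor model* is an SDF $\langle\eta_0+\boldsymbol\eta'\mathbf f\rangle$ with all coefficients in $[-B,B]$ and at most $k$ nonzero entries in $\boldsymbol\eta$. The floor and cap are inactive for linear models that already obey the gain-loss bound. Let $M_k$ be the infimum of $M$ over $k$-factor models.

A *procedure with budget $m$* is a possibly randomized rule that uses the data and the quotes to select at most $m$ factors and a measurable function $\hat y$ of them with values in $[a,b]$. The minimax regret is

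$$
\mathcal R(k,s)=\inf_{\text{procedures with budget }k+s}\ \ \sup_{\text{markets satisfying Assumption 1}}\big(\mathbb E[M(\hat y)]-M_k\big).
$$

Throughout, $c,C,C_1,K_0,\varepsilon_0$ are positive constants that depend only on $b$. The values of $c$ and $C$ may change between occurrences. We write

$$
\ell=\log(KTB),\qquad \varepsilon=\sqrt{\ell/T}.
$$

### 2.3 Selection, Repair, and Validation

Split the sample into four parts of size $n=\lfloor T/4\rfloor$. Let $\bar Z_i$ be $Z_i$ truncated to $[-1/\varepsilon,1/\varepsilon]$. Let $\hat M(y)$ be (2) with $\mathbb E[yZ_i]$ replaced by the average of $y\bar Z_i$ over the first part. Let $\mathcal Y$ be the set of $k$-factor models whose coefficients are multiples of $1/(KT)$.

**Problem 1 (Best Subset Selection)** *Find $\hat y_0\in\arg\min_{y\in\mathcal Y}\hat M(y)$.*

This is a mixed-integer linear program, because $\langle\cdot\rangle$ is piecewise linear.

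The second step uses a randomized routine $\mathrm{Repair}(y,\lambda,\Gamma,s)$, specified in Appendix B.3. Its inputs are an SDF $y$, a target mispricing $\lambda$, a bound $\Gamma$ on the squared distance from $y$ to the SDFs that meet the target, and a budget $s$. It returns $\langle y+u\rangle$, where $u$ is the payoff of a portfolio of the bond and at most $s$ risky test assets. It uses polynomially many arithmetic operations.

**Procedure 1 (Select, Repair, Validate)** *If $\varepsilon>\varepsilon_0$, return $\hat y=1$. Otherwise:*

1. *Solve Problem 1. Set $\hat\lambda=\hat M(\hat y_0)+66b\varepsilon$ and $\Gamma=D^2\min\{1,\ n^{-1}\log(|\mathcal Y|T^4)\}$.*
2. *On the second and third parts, run each of $\mathrm{Repair}(\hat y_0,\hat\lambda,\Gamma,s)$ and $\mathrm{Repair}(1,0,D^2,k+s)$ a total of $\lceil3\log_2T\rceil$ times, with independent randomization.*
3. *Return the output $\hat y$ with the smallest sample mispricing on the fourth part, computed in the same way as $\hat M$.*

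The second family of runs starts from a constant SDF. It matters only when $k$ is very large.

## 3 Statistical Guarantees

### 3.1 Extra Factors Remove the Cost of Selection

**Theorem 1** *Suppose that Assumption 1 holds, and let $k\ge1$ and $s\ge0$. Procedure 1 has budget $k+s$ and, with probability at least $1-1/T$,*

$$
M(\hat y)\le C\varepsilon+\min\Big\{M_k+C\varepsilon\sqrt{\frac{k}{s+1}},\ \ \frac{C}{\sqrt{k+s}}\Big\}. \tag{3}
$$

With $s=k$, Theorem 1 gives $M(\hat y)\le M_k+C\varepsilon$ for every $k$. This holds even if the data cannot reveal which $k$ factors are best.

The second branch of (3) does not use Problem 1. It shows that every market satisfying Assumption 1 can be priced to within $\delta$ by $O(\delta^{-2})$ factors, found in polynomial time once $T\ge C\ell/\delta^2$.

### 3.2 No Procedure Does Better

Define

$$
r(k,s)=\sqrt{\frac{\log K}{T}}+\min\Big\{\sqrt{\frac{k\log K}{(s+1)T}},\ \frac1{\sqrt k}\Big\}.
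$$

**Theorem 2** *Suppose that $K\ge K_0$, $T\ge\log K$, $1\le k\le\sqrt K$, and $s\ge0$. For every procedure with budget $k+s$, there is a market satisfying Assumption 1 in which $M_k=0$ and*

$$
\mathbb E[M(\hat y)]\ge c\,r(k,s).
$$

*In this market, payoffs are Gaussian, the factors are exactly the risky test assets, and all risky assets have the same spread.*

Since $0\le M\le D$, Theorems 1 and 2 combine to give our main result.

**Corollary 1** *Under the conditions of Theorem 2, suppose that $TB\le K^A$ for a fixed $A$. Then, up to constants depending only on $b$ and $A$,*

$$
\mathcal R(k,s)\asymp r(k,s).
$$

Solving for $T$ gives (1). The contrast is greatest when $k\asymp\sqrt{T/\log K}$, which the corollary permits if $K\ge T$. In that case,

$$
\mathcal R(k,0)\asymp\Big(\frac{\log K}{T}\Big)^{1/4},\qquad \mathcal R(k,k)\asymp\Big(\frac{\log K}{T}\Big)^{1/2}.
$$

The market behind the second term of $r(k,s)$ resembles the empirical zoo. There are $k$ themes, each with many variants, and any variant prices its own theme to within the spread. A further $s+1$ assets are slightly sensitive to which variants are chosen. Each choice is statistically invisible, but the $k$ effects add up.

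### 3.3 A Larger Best Subset Is Not a Substitute

One might instead spend the extra budget in-sample. Problem 2 of BCCG, with the constant and at most $m$ other factors, minimizes $\sum_{t\le T}|y_t-\eta_0-\boldsymbol\eta'\mathbf f_t|^{\mathsf q}$ for $\mathsf q\in\{1,2\}$. The numbers $y_t\in[a,b]$ must price the sample within the quotes. The fitted values must lie in $[a,b]$ and average to one, and the coefficients must lie in $[-B,B]$.

**Proposition 1** *Suppose that $K\ge K_0$, $1\le m\le\sqrt K$, and $T\ge Cm\log K$. There is a market satisfying Assumption 1, with $M_1\le1/B$, in which, with probability at least $1/2$, this problem has a solution and every solution satisfies*

$$
M(\langle\hat\eta_0+\hat{\boldsymbol\eta}'\mathbf f\rangle)\ge c\sqrt{m\log K/T}.
$$

When $B\ge T$, Procedure 1 with $k=1$ and $s=m-1$ achieves mispricing $C\varepsilon$ in the same market with the same budget. The in-sample criterion ignores the scale of payoffs. In the example, it spends every factor on assets of negligible size and prices the one important asset by luck.

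## 4 Conclusion

Under independent sampling, fourth moments, and a gain-loss bound, we have found the order of the out-of-sample cost of selecting factors from a large zoo. The part of this cost that grows with $k$ comes from insisting on a model no larger than the benchmark. It falls like $1/\sqrt{s+1}$ as $s$ test assets are added on held-out data, and no method makes it fall faster in the worst case.

The results have limits. They concern the largest pricing error, and they do not bound Sharpe ratios. The repaired SDF is piecewise linear rather than linear. The constants are large, and we make no empirical claims. The principle they suggest is to reserve part of the factor budget, and part of the sample, for the assets that the selected model turns out to misprice.

## Appendix A Extensions of the Methodology

### A.1 Other Models and Selection Rules

The repair step does not depend on how the initial model was found. It applies to conditional, structural, and machine-learned SDFs whose parameters are restricted to a finite grid.

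**Theorem 3** *Suppose that Assumption 1 holds. Let $\mathcal Y$ be any finite set of $[a,b]$-valued functions of $(\mathbf f,\mathbf Z)$, fixed in advance, and let $\hat y_0\in\mathcal Y$ be chosen from the first part of the sample by any rule. Run Procedure 1 from this $\hat y_0$, omitting the runs that start from the constant. The output adds at most $s$ risky assets to $\hat y_0$ and, with probability at least $1-1/T$,*

$$
M(\hat y)\le\hat M(\hat y_0)+C\varepsilon+C\sqrt{\frac{\log|\mathcal Y|}{(s+1)T}} .
$$

### A.2 Serial Dependence

Suppose the data are stationary with $\beta$-mixing coefficients $\beta(\cdot)$, and keep every $g$th observation. The law of the retained sample is within total variation distance $T\beta(g)$ of that of an independent sample (Yu, 1994, Lemma 4.1). Theorems 1 and 3 therefore hold with $\lfloor T/g\rfloor$ in place of $T$ and the failure probability increased by $T\beta(g)$. Under geometric mixing, $g\asymp\log T$ suffices. We do not claim that this logarithmic loss is necessary.

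## Appendix B Technical Results and Proofs

### B.1 Notation and Preliminaries

Theorems 1 and 3 are trivial if $\varepsilon>\varepsilon_0$, because $M\le D$. In B.1–B.4 we assume $\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ small. Then $T\ge\varepsilon_0^{-2}$ is large and $n\ge T/5$.

Replace each asset by the two pairs $(Z_i,\underline p_i)$ and $(-Z_i,-\overline p_i)$, dropping those with infinite prices. Call the resulting pairs $(X_i,q_i)$, $i=1,\dots,d$, where $d\le2K+2$. Then

$$
M(y)=\max_i\,(q_i-\mathbb E[yX_i])_+ .
$$

Portfolios are vectors $\Delta\in\mathbb R^d_+$, and $|\Delta|=\mathbf 1'\Delta$. Vector inequalities are coordinatewise. Let $\mathbb E_n$ denote the average over one part of the sample. Put $L=\log((d+1)T^3)\le3\ell$.

Let $[\xi]_\kappa$ be $\xi$ truncated to $[-1/\kappa,1/\kappa]$, and let $\bar X_i=[X_i]_\varepsilon$. Since $|\xi-[\xi]_\kappa|\le\kappa\xi^2$, and $e^x\le1+x+x^2$ for $|x|\le1$,

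$$
\mathbb E\exp(\pm\kappa[\xi]_\kappa)\le1\pm\kappa\mathbb E\xi+2\kappa^2\mathbb E\xi^2 . \tag{A1}
$$

By Markov's inequality, the average $\hat\xi$ of $n'$ independent copies of $[\xi]_\kappa$ then satisfies

$$
|\hat\xi-\mathbb E\xi|\le2\kappa\mathbb E\xi^2+L/(\kappa n') \tag{A2}
$$

except with probability $2e^{-L}$. Apply this with $\xi=y\bar X_i$ and $\kappa=\varepsilon/b$, and use $\mathbb E|X_i-\bar X_i|\le\varepsilon$. For any fixed SDF $y$, except with probability $2T^{-3}$,

$$
\max_i\big|\mathbb E_n[y\bar X_i]-\mathbb E[yX_i]\big|\le18b\varepsilon. \tag{A3}
$$

Let $\phi(v)=\max_{x\in[a,b]}(xv-x^2/2)$. This function is convex and $b$-Lipschitz, and $\phi'(v)=\langle v\rangle$ is 1-Lipschitz. For an SDF $y$ and $\lambda\ge0$, define

$$
Q(y,\lambda)=\sup_{\Delta\ge0}\Big\{(q-\lambda\mathbf 1)'\Delta-\mathbb E[\phi(y+\Delta'X)-\phi(y)]\Big\}.
$$

This is the dual form of the squared distance criterion of BCCG, with quotes widened by $\lambda$. It is nonincreasing in $\lambda$. We need only weak duality. For $y\in[a,b]$ we have $\phi(y+u)-\phi(y)=\max_{x\in[a,b]}\{xu-(x-y)^2/2\}$, and hence

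$$
Q(y,\lambda)\le\tfrac12\mathbb E(y^*-y)^2\quad\text{for every SDF }y^*\text{ with }M(y^*)\le\lambda. \tag{A4}
$$

In particular, $Q(y,\lambda)\le D^2$ by Assumption 1(iv).

### B.2 How Much Mispricing Can a Search Conceal?

The first lemma formalizes the shared budget. It was suggested by the large-deviation bound for convex sets of Csiszár (1984), but the proof is direct.

**Lemma 1** *Let $\mathcal Y$ be a fixed finite set of SDFs. Except with probability $3T^{-3}$, every $y\in\mathcal Y$ satisfies*

$$
Q\big(y,\hat M(y)+66b\varepsilon\big)\le\Gamma^*:=D^2\log(|\mathcal Y|T^4)/n .
$$

**Proof of Lemma 1.** Let $g(u)=\max\{au,bu\}$.

*Claim 1:* The event $\mathcal A$ that $(\mathbb E_n-\mathbb E)\,g(\Delta'\bar X)\le64b\varepsilon|\Delta|$ for all $\Delta\ge0$ has probability at least $1-2T^{-3}$.

*Proof of Claim 1:* By homogeneity, take $|\Delta|=1$. Let $\sigma_t$ be independent random signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that

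$$
\mathbb EF\Big(\tfrac12\sup_u\Big|\sum_t\sigma_t\psi(u_t)\Big|\Big)\le\mathbb EF\Big(\sup_u\Big|\sum_t\sigma_tu_t\Big|\Big),
$$

where $F$ is convex and increasing, $\psi$ is 1-Lipschitz with $\psi(0)=0$, and $u$ ranges over a bounded set. Symmetrization and this inequality with $\psi=g/b$ give

$$
\mathbb E\exp\Big(\frac{n\varepsilon}{4b}\sup_{|\Delta|=1}(\mathbb E_n-\mathbb E)g(\Delta'\bar X)\Big)
\le\mathbb E\exp\Big(\varepsilon\max_i\Big|\sum_{t\le n}\sigma_t\bar X_{i,t}\Big|\Big)\le2d\,e^{n\varepsilon^2}.
$$

So $\mathcal A$ fails with probability at most $2de^{-15n\varepsilon^2}\le2de^{-3\ell}\le2T^{-3}$.

*Claim 2:* For $y\in[a,b]$, $u\in\mathbb R$, and $\zeta=g(u)-yu\ge0$,

$$
g(u)-[\phi(y+u)-\phi(y)]\le D^2\big(1-e^{-\zeta/D^2}\big).
$$

*Proof of Claim 2:* Let $\rho=b-y$ if $u\ge0$ and $\rho=y-a$ otherwise, so that $\zeta=\rho|u|$. The left side equals $\int_0^{|u|}(\rho-x)_+\,dx$ and the right side equals $\int_0^{|u|}\rho e^{-\rho x/D^2}dx$. Since $\rho\le D$, the second integrand is at least $\rho-\rho^2x/D^2\ge\rho-x$. It is also nonnegative.

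We now prove the lemma. Define $\bar Q$ as $Q$ with $\bar X$ in place of $X$. Let $\lambda$ range over $\{0,\varepsilon,\dots,\lceil D/\varepsilon\rceil\varepsilon\}$, which has at most $T$ points, and put $\lambda'=\lambda+64b\varepsilon$. Call $(y,\lambda)$ *bad* if $\bar Q(y,\lambda')>\Gamma^*$. This property does not depend on the sample. For each bad pair, fix one portfolio $\Delta$, with payoff $u=\Delta'\bar X$, such that

$$
(q-\lambda'\mathbf 1)'\Delta-\mathbb E[\phi(y+u)-\phi(y)]>\Gamma^*.
$$

Put $\zeta=g(u)-yu$ and $z=\mathbb Eg(u)-(q-\lambda'\mathbf 1)'\Delta$. Claim 2 gives $z+\Gamma^*<D^2\mathbb E[1-e^{-\zeta/D^2}]$.

On $\mathcal A\cap\{\hat M(y)\le\lambda\}$ we have $\mathbb E_n[yu]\ge(q-\lambda\mathbf 1)'\Delta$, and hence $\mathbb E_n\zeta\le z$. By Chernoff's bound and $x\le e^{x-1}$,

$$
\Pr(\mathbb E_n\zeta\le z)\le e^{nz/D^2}\big(\mathbb Ee^{-\zeta/D^2}\big)^n\le e^{-n\Gamma^*/D^2}=\frac1{|\mathcal Y|T^4}.
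$$

By a union bound, except with probability $3T^{-3}$, no bad pair has $\hat M(y)\le\lambda$.

Because $\phi$ is $b$-Lipschitz, $Q(y,\lambda'+b\varepsilon)\le\bar Q(y,\lambda')$. If $\hat M(y)\le D$, rounding $\hat M(y)$ up to the grid proves the result. If $\hat M(y)>D\ge M(y)$, the result follows from (A4) with $y^*=y$. ■

### B.3 The Repair Step

The routine halves the remaining distance in each round. It combines staged regularization (Allen-Zhu, 2018; Foster et al., 2019), exponentiated gradient updates (Kivinen and Warmuth, 1997), Maurey's sampling argument (Pisier, 1981), and recursive gradient estimates (Nguyen et al., 2017). Price levels are estimated only once. Later rounds estimate price changes, whose variances decay geometrically, and this avoids a logarithmic loss.

**Definition of $\mathrm{Repair}(y,\lambda,\Gamma,s)$.** Let $0<\Gamma\le D^2$ and $\delta=C_1\big(\varepsilon+\sqrt{\Gamma/(s+1)}\big)$. For $j\ge0$, set

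$$
\Gamma_j=2^{-j}\Gamma,\qquad\delta_j=\frac{\delta}{(j+1)^2},\qquad\theta_j=\frac1{32(j+1)^2},\qquad R_j=\frac{\Gamma_j}{\delta_j},
$$

$$
\kappa_j=\frac{\theta_j\delta_j}{8D\sqrt{\Gamma_j}},\qquad n_j=\Big\lceil\frac{2L}{\kappa_j\theta_j\delta_j}\Big\rceil,\qquad s_j=\Big\lceil\frac{\Gamma_j}{\theta_j\delta_j^2}\Big\rceil .
$$

Let $J$ be the first $j$ with $\Gamma_j\le\delta^2$. Using the second part of the sample, initialize

$$
v_0=y,\qquad\alpha_0=\mathbb E_n[y\bar X]-q+(\lambda+18b\varepsilon)\mathbf 1 .
$$

Rounds $j=0,\dots,J-1$ use fresh observations from the third part. In round $j$, write $h_\Delta=\langle v_j+\Delta'X\rangle-\langle v_j\rangle$ and $\tilde\alpha=\alpha_j+\delta_j\mathbf 1$. Add a null index $0$, for which the payoff and the entry of $\tilde\alpha$ are zero.

- **(a)** For $t=1,\dots,n_j$, let $w_t$ be the probability vector on $\{0,\dots,d\}$ with $w_{t,i}\propto\exp\{-\kappa_j(t\tilde\alpha_i+\sum_{t'<t}x_{t',i})\}$. Put $\Delta_t=R_j(w_{t,1},\dots,w_{t,d})$. Evaluate $x_{t,i}=[h_{\Delta_t}X_i]_{\kappa_j}$ at a fresh observation.
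- **(b)** Draw $s_j$ indices independently from the average of the $w_t$. For $i\ge1$, let $\hat\Delta_i$ be $R_j$ times the fraction of draws equal to $i$.
- **(c)** Let $\hat x_i$ be the average of $[h_{\hat\Delta}X_i]_{\kappa_j}$ over $n_j$ fresh observations. Set $v_{j+1}=v_j+\hat\Delta'X$ and $\alpha_{j+1}=\alpha_j+\hat x+2\delta_j\mathbf 1$.

The output is $\langle v_J\rangle$.

**Lemma 2** *For $C_1$ large and $\varepsilon_0$ small, the rounds use at most $n$ observations and at most $s$ assets. Suppose that the inputs are fixed and $Q(y,\lambda)\le\Gamma$. Run the routine $\lceil3\log_2T\rceil$ times on the same data, with independent draws. Except with probability $CT^{-3}\log^2T$, at least one output satisfies*

$$
M(\langle v_J\rangle)\le\lambda+36b\varepsilon+7\delta .
$$

**Proof of Lemma 2.** We first check the budgets. Since $\delta^2\ge1/T$, we have $J\le C\log T$. Also $n_j\le1+C(j+1)^82^{-j/2}\ell/\delta^2$, so

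$$
\sum_{j<J}2n_j\le C\log T+CT/C_1^2\le n .
$$

For $j<J$ we have $\Gamma_j>\delta^2$, so the ceiling in $s_j$ at most doubles its argument. Thus $\sum_{j<J}s_j\le C\Gamma/\delta^2\le C(s+1)/C_1^2<s+1$. This sum is an integer, so it is at most $s$. The constants $C$ in these two bounds do not depend on $C_1$.

Consider one run, and define the convex function

$$
H_j(\Delta)=\mathbb E\big[\phi(v_j+\Delta'X)-\phi(v_j)-\langle v_j\rangle\Delta'X\big]+\alpha_j'\Delta .
$$

We will maintain the invariant

$$
\inf_{\Delta\ge0}H_j(\Delta)\ge-\Gamma_j,\qquad
\alpha_j-\mathbb E[\langle v_j\rangle X]\le-q+\Big(\lambda+36b\varepsilon+3\sum_{j'<j}\delta_{j'}\Big)\mathbf 1. \tag{A5}
$$

On the event (A3), it holds for $j=0$ because $Q(y,\lambda)\le\Gamma$.

Suppose that (A5) holds at the start of round $j$, and condition on the past. In Claims 1–4, drop the subscript $j$ from $v,\Gamma,\delta,\theta,R,\kappa$. Let $H(\Delta)=H_j(\Delta)+\delta|\Delta|$. Then $H(0)=0$, and $H(\Delta)>0$ when $|\Delta|>R$. Hence $H$ attains its minimum $H^*\in[-\Gamma,0]$ over $\mathbb R_+^d$ at some $\Delta^*$ with $|\Delta^*|\le R$. Let $\Xi=H-H^*\ge0$.

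*Claim 1:* For $\Delta\ge0$, $\ V(\Delta):=\max_i\mathbb E[h_\Delta^2X_i^2]\le2D(\Xi(\Delta)+\Gamma)/\sqrt\Gamma$.

*Proof of Claim 1:* A convex function with 1-Lipschitz derivative satisfies

$$
\phi(x)\ge\phi(z)+\phi'(z)(x-z)+\tfrac12(\phi'(x)-\phi'(z))^2 .
$$

Apply this at $z=v+u/2$ with $x=v$ and with $x=v+u$, and add. This gives

$$
\phi(v+u)+\phi(v)-2\phi(v+u/2)\ge\tfrac14(\langle v+u\rangle-\langle v\rangle)^2 .
$$

Therefore $\mathbb Eh_\Delta^2\le4[H(\Delta)-2H(\Delta/2)]\le4[H(\Delta)-2H^*]\le4(\Xi(\Delta)+\Gamma)$. Since $|h_\Delta|\le D$ and $\mathbb EX_i^4\le1$, the Cauchy–Schwarz inequality gives $V(\Delta)\le D(\mathbb Eh_\Delta^2)^{1/2}\le2D\sqrt{\Xi(\Delta)+\Gamma}$. The claim follows.

*Claim 2:* Except with probability $2T^{-3}$, the average $\bar\Delta$ of the $\Delta_t$ satisfies $\Xi(\bar\Delta)\le3\theta\Gamma$.

*Proof of Claim 2:* Let $\nabla_{t,i}=\tilde\alpha_i+\mathbb E[h_{\Delta_t}X_i]$. This is the gradient of $H$ at $\Delta_t$, with $\nabla_{t,0}=0$. Let $V_t=V(\Delta_t)$ and

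$$
\Phi_t=\sum_{i=0}^d\exp\Big\{-\kappa\Big(t\tilde\alpha_i+\sum_{t'\le t}x_{t',i}\Big)\Big\},\qquad\Phi_0=d+1 .
$$

By Jensen's inequality,

$$
\frac{\Phi_t}{\Phi_{t-1}}=\frac{\sum_iw_{t,i}e^{-\kappa x_{t,i}}}{\sum_iw_{t,i}e^{\kappa\tilde\alpha_i}}\le e^{-\kappa w_t'\tilde\alpha}\sum_iw_{t,i}e^{-\kappa x_{t,i}} .
$$

By (A1), the conditional mean of the right side is at most $\exp(-\kappa w_t'\nabla_t+2\kappa^2V_t)$. Likewise, the conditional mean of $\exp\{\kappa(\tilde\alpha_i+x_{t,i})\}$ is at most $\exp(\kappa\nabla_{t,i}+2\kappa^2V_t)$. Apply Markov's inequality to the associated supermartingales. Except with probability $2(d+1)e^{-L}=2T^{-3}$, we have both

$$
\log\Phi_{n_j}\le L-\kappa\sum_tw_t'\nabla_t+2\kappa^2\sum_tV_t
$$

and, for every $i$,

$$
-\log\Phi_{n_j}\le\kappa\sum_t(\tilde\alpha_i+x_{t,i})\le L+\kappa\sum_t\nabla_{t,i}+2\kappa^2\sum_tV_t .
$$

Adding gives $\sum_t(w_t'\nabla_t-\nabla_{t,i})\le2L/\kappa+4\kappa\sum_tV_t$. Average over $i$ with weights $\Delta_i^*/R$, placing the remaining weight on $i=0$. Convexity, Claim 1, and the choices of $\kappa$ and $n_j$ yield

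$$
\sum_t\Xi(\Delta_t)\le\frac{2RL}{\kappa}+4R\kappa\sum_tV_t\le n_j\theta\Gamma+\theta\sum_t(\Xi(\Delta_t)+\Gamma).
$$

Hence $\Xi(\bar\Delta)\le2\theta\Gamma/(1-\theta)\le3\theta\Gamma$.

*Claim 3:* If $\Xi(\bar\Delta)\le3\theta\Gamma$, then $\Xi(\hat\Delta)\le\Gamma/2$ except with probability $8\theta$ over the draws in (b).

*Proof of Claim 3:* We have

$$
H(\hat\Delta)\le H(\bar\Delta)+\nabla H(\bar\Delta)'(\hat\Delta-\bar\Delta)+\tfrac12\mathbb E\big((\hat\Delta-\bar\Delta)'X\big)^2 .
$$

Over the draws, the linear term has mean zero and the last term has mean at most $R^2/(2s_j)\le\theta\Gamma/2$. So $\Xi(\hat\Delta)$ has mean at most $4\theta\Gamma$, and Markov's inequality applies.

*Claim 4:* If $\Xi(\hat\Delta)\le\Gamma/2$, then (A5) holds for $j+1$ except with probability $2T^{-3}$.

*Proof of Claim 4:* Claim 1 gives $V(\hat\Delta)\le3D\sqrt\Gamma$. By (A2), except with probability $2T^{-3}$,

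$$
\max_i|\hat x_i-\mathbb E[h_{\hat\Delta}X_i]|\le\tfrac34\theta\delta+\tfrac12\theta\delta\le\delta .
$$

This gives the second part of (A5). It also gives, for $\Delta\ge0$,

$$
H_{j+1}(\Delta)=H(\hat\Delta+\Delta)-H(\hat\Delta)+\big(\hat x-\mathbb E[h_{\hat\Delta}X]+\delta\mathbf 1\big)'\Delta\ge-\Xi(\hat\Delta)\ge-\Gamma/2 ,
$$

which is the first part.

We now restore the subscripts. Suppose that (A5) holds at $J$. A position of size $x\ge0$ in asset $i$ alone gives $-\Gamma_J\le x^2/2+x\alpha_{J,i}$. Hence $\alpha_{J,i}\ge-\sqrt{2\Gamma_J}\ge-2\delta$. Since $3\sum_j\delta_j\le5\delta$, the second part of (A5) gives the stated bound on $M$.

It remains to count failures. A run can first fail either at a sampling event, namely (A3), Claim 2, or Claim 4, or at a draw, in Claim 3. The probability that some run first fails at a sampling event is at most $CT^{-3}\log^2T$. Conditional on all the data, the runs are independent, and each first fails at a draw with probability at most $\sum_j8\theta_j<1/2$. All runs do so with probability at most $T^{-3}$. ■

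### B.4 Upper Bounds

**Proof of Theorem 3.** By Lemma 1 and (A4), $Q(\hat y_0,\hat\lambda)\le\Gamma$ except with probability $3T^{-3}$. Condition on the first part of the sample and apply Lemma 2. Some run has mispricing at most $\hat M(\hat y_0)+C\varepsilon+C\sqrt{\Gamma/(s+1)}$, and $\Gamma\le C(\log|\mathcal Y|+\ell)/T$.

Now condition on the first three parts and the draws, and apply (A3) to each output. Validation loses at most $36b\varepsilon$ relative to the best output. The total failure probability is at most $CT^{-3}\log^2T\le1/T$. ■

**Proof of Theorem 1.** The budget follows from Lemma 2 and Assumption 1(iii). We have $|\mathcal Y|\le(K+1)^k(2BKT+1)^{k+1}$, so $\log|\mathcal Y|\le Ck\ell$.

Rounding coefficients toward zero moves a model by at most $(K+1)/(KT)\le2/T$ in $L^2$. Thus some fixed $y^*\in\mathcal Y$ has $M(y^*)\le M_k+3/T$. On the event (A3) for $y^*$,

$$
\hat M(\hat y_0)\le\hat M(y^*)\le M_k+C\varepsilon .
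$$

As in the preceding proof, some run started from $\hat y_0$ satisfies the first branch of (3). By (A4), $Q(1,0)\le D^2$, so by Lemma 2 some run started from the constant satisfies the second branch. Validation and the failure probability are handled as before. ■

### B.5 Lower Bounds

We use two elementary facts.

*Fano's inequality.* Let $\omega$ be uniform on a finite set. Suppose the law of the sample given $\omega$ has Kullback–Leibler divergence at most $I$ from a fixed reference law. If each possible output is successful for at most a fraction $\pi$ of the values of $\omega$, then every procedure succeeds with probability at most $(I+\log2)/\log(1/\pi)$. This follows by applying the data-processing inequality to the indicator of success.

*A one-factor SDF.* Let $G\sim N(0,1)$. There is $\gamma_0\in(0,1]$, depending only on $b$, such that for each $\gamma\in[0,\gamma_0]$ some $\eta_0\in[a,b]$ and $\beta\in[0,1/2]$ satisfy

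$$
\mathbb E\langle\eta_0+\beta G\rangle=1,\qquad\mathbb E[\langle\eta_0+\beta G\rangle G]=\gamma. \tag{A6}
$$

Indeed, for small $\beta$ the first expectation is continuous and strictly increasing in $\eta_0\in[a,b]$, and it crosses one. The root is continuous in $\beta$. Along the root, the second expectation is continuous, zero at $\beta=0$, and positive for $\beta>0$.

**Proof of Theorem 2.** We give one family of markets for each term of $r(k,s)$. Within a family, the quotes do not depend on $\omega$.

*Claim 1:* The bound holds with $\sqrt{\log K/T}$ in place of $r(k,s)$, for any budget.

*Proof of Claim 1:* Let $W_1,\dots,W_K$ be independent standard normals and $\mu=\min\{\gamma_0,\sqrt{\log K/(2T)}\}$. In market $\omega\in\{1,\dots,K\}$, the risky payoffs are $F_i=(W_i-\mu\mathbb I[i=\omega])/2$, with bid and ask equal to zero. Their fourth moments are below one. By (A6) with $\gamma=\mu$, the one-factor model $\langle\eta_0+\beta(2F_\omega+\mu)\rangle$ is admissible.

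Let $p_\omega$ be the density of the payoffs and $M^\omega$ the mispricing in market $\omega$. For $i\ne l$ we have $p_l(z)/p_i(z)=e^{2\mu(z_i-z_l)}$, so $(z_i-z_l)(p_l-p_i)\ge0$ everywhere. Any SDF $y$ therefore satisfies

$$
2M^i(y)+2M^l(y)\ge\int y\,(z_i-z_l)(p_l-p_i)\,dz\ge a\int(z_i-z_l)(p_l-p_i)\,dz=a\mu .
$$

So $M^\omega(y)<a\mu/4$ for at most one $\omega$. Apply Fano's inequality with $\pi=1/K$, the reference law $\mu=0$, and $I=T\mu^2/2\le\frac14\log K$. For $K\ge16$, the average over $\omega$ of the expected mispricing is at least $a\mu/8$.

If $s+1>k$, Claim 1 proves the theorem. Assume from now on that $s+1\le k$.

*Claim 2:* The bound holds with the second term of $r(k,s)$ in place of $r(k,s)$.

*Proof of Claim 2:* Let $\Lambda=\lfloor K/k\rfloor-1\ge K^{1/3}$, and set

$$
\rho_0=\frac{\gamma_0^2}{4D^2},\qquad\tau^2=\rho_0\min\Big\{\frac{k\log K}{8(s+1)T},\frac1k\Big\}.
$$

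An SDF has standard deviation at most $D/2$. Hence $\gamma_0\le D/2$ and $\rho_0<1$.

Let $U_j$, $W_{jl}$, and $E_i$ be independent standard normals, for $j\le k$, $l\le\Lambda$, and $i\le s+1$. For $\omega\in\{1,\dots,\Lambda\}^k$, let $S=k^{-1/2}\sum_jW_{j\omega_j}$. The risky assets are

$$
F_{jl}=\tfrac12(U_j+W_{jl}),\qquad Y_i=\tfrac12(\tau S+E_i).
$$

There are at most $K$ of them, and their fourth moments are below one. We call $\{F_{jl}:l\le\Lambda\}$ theme $j$. Let $\nu=\gamma_0/(2\sqrt{2k})$ and $p=\gamma_0\tau/(2\sqrt2)\le\nu$. Quote each $F_{jl}$ at $[\nu,2\nu]$ and each $Y_i$ at $[p,p+\nu]$.

The variable $G=\sqrt{2/k}\sum_jF_{j\omega_j}$ is standard normal. Take $y^*=\langle\eta_0+\beta G\rangle$ from (A6) with $\gamma=\gamma_0$. It assigns the price $\gamma_0\operatorname{Cov}(G,\xi)$ to any centered payoff $\xi$ that is jointly Gaussian with $G$. This price is $2\nu$ for $F_{j\omega_j}$, $\nu$ for the other $F_{jl}$, and $p$ for each $Y_i$. Hence $M_k=0$.

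Let $y$ be a function of a set $\mathcal S$ of at most $k+s$ factors. Call the output successful if $M^\omega(y)<p/2$. Let $\mathcal T=\{j:F_{j\omega_j}\in\mathcal S\}$. We show that success requires $|\mathcal T|>\rho_0k$.

If $\mathcal S$ misses theme $j$, then $F_{jl}$ with $l\ne\omega_j$ is independent of $y$. Its model price is zero, so $M^\omega(y)\ge\nu$. Success therefore requires $\mathcal S$ to meet all $k$ themes. It then contains at most $s$ of the $Y_i$ and omits some $Y_{i_0}$.

Let $\mathcal G$ be generated by all the $U_j$, the selected $Y_i$, and all the $W_{jl}$ except $W_{j\omega_j}$ for $j\notin\mathcal T$. Then $y$ is $\mathcal G$-measurable. Write $S=S'+S''$, where $S'$ collects the terms with $j\in\mathcal T$. The only information in $\mathcal G$ about $S''$ consists of at most $s$ signals $\tau S''+E_i$. Since $\operatorname{Var}S''\le1$, Gaussian regression gives

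$$
\operatorname{Var}\mathbb E[S\mid\mathcal G]\le|\mathcal T|/k+s\tau^2\le|\mathcal T|/k+\rho_0 .
$$

If $|\mathcal T|\le\rho_0k$, then

$$
\mathbb E[yY_{i_0}]=\frac\tau2\operatorname{Cov}\big(y,\mathbb E[S\mid\mathcal G]\big)\le\frac\tau2\cdot\frac D2\sqrt{2\rho_0}=\frac p2 ,
$$

and the output is unsuccessful.

A fixed $\mathcal S$ has at most $4^k$ subsets. A given subset of size $m$ consists only of factors $F_{j\omega_j}$ for at most a fraction $\Lambda^{-m}$ of the values of $\omega$. For $K\ge K_0$, we may therefore take

$$
\pi=4^k\Lambda^{-\rho_0k}\le K^{-\rho_0k/4}.
$$

Use $\tau=0$ as the reference law. Conditioning on the $U_j$ and $W_{jl}$ bounds the divergence by $T(s+1)\tau^2/2\le\rho_0k\log K/16$. Fano's inequality then bounds the success probability by $1/2$ for $K\ge K_0$. Hence some market has $\mathbb E[M(\hat y)]\ge p/4=\gamma_0\tau/(8\sqrt2)$, which proves Claim 2.

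Taking the larger of the two bounds completes the proof. ■

**Proof of Proposition 1.** Let $\Lambda=\lfloor K/m\rfloor-1$, $\beta=(1-a)/2$, and $\tau=\beta/(40b)$. Let $I$ be uniform on $\{1,\dots,m\}$ and let $U,W_1,\dots,W_\Lambda,Y$ be random signs, all independent. The risky assets, which are also the factors, are $Y$ and

$$
F_{jl}=\mathbb I[I=j]\,(U+W_l)/(2B),\qquad j\le m,\ l\le\Lambda .
$$

Quote $F_{jl}$ at $[\beta/(8mB),\,\beta/(mB)]$ and $Y$ at $[p,b]$, where $p=c\sqrt{m\log K/T}\le\beta$. The SDF $1+\beta U/2+pY$ is admissible, and the model $1+pY$ shows that $M_1\le1/B$.

Let block $j$ consist of the $T_j$ dates with $I=j$. By the Chernoff and Hoeffding inequalities and $T\ge Cm\log K$, the following hold together with probability at least $3/4$:

- Every $T_j/T$ lies in $[3/(4m),5/(4m)]$.
- In every block, the average of each sign, and of each product of two distinct signs, is at most $\tau$ in absolute value.

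*Claim 1:* With probability at least $1/2$, these events hold and the optimal value of the problem is zero.

*Proof of Claim 1:* Let $l_j$ maximize $\sum_{t\in\text{block }j}W_{l,t}Y_t$ over $l$. Let $y=\eta_0+\beta B\sum_jF_{jl_j}$, with $\eta_0$ chosen so that the sample mean is one. Then $|\eta_0-1|\le\beta\tau$, so $|y-1|\le1-a$ and $y\in[a,b]$. The sample price of $BF_{jl}$ is $T_j/T$ times a number in $[\beta/4-3\tau,\ \beta/2+3\tau]$. Each $F_{jl}$ is therefore priced within its quotes.

Next,

$$
\sum_ty_tY_t=\eta_0\sum_tY_t+\frac\beta2\sum_tU_tY_t+\frac\beta2\sum_j\max_l\sum_{t\in\text{block }j}W_{l,t}Y_t .
$$

Condition on block labels that satisfy the bound on $T_j/T$. The expected maximum of $\Lambda$ independent simple random walks of length $T_j\ge3\log\Lambda$ is at least a constant times $\sqrt{T_j\log\Lambda}$ for large $\Lambda$ (Orabona and Pál, 2015). So the last sum has mean at least a constant times $\sqrt{mT\log K}$. Each of the three sums has variance at most $T$, the last by the Efron–Stein inequality. With conditional probability at least $3/4$, all three are within $4\sqrt T$ of their means. For $K\ge K_0$ and $c$ small, the sample price of $Y$ then lies in $[p,b]$. Thus $y$ prices the sample within the quotes.

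*Claim 2:* On that event, every solution has mispricing at least $p$.

*Proof of Claim 2:* Since the optimal value is zero, the fitted values of any solution price the sample within the quotes. Suppose that, for some $j$, a solution uses no $F_{jl}$. On block $j$ its fitted values are $\eta_0+\eta_YY$. Both values of $Y$ occur in the block, so $|\eta_0|+|\eta_Y|\le b$. The sample price of $BF_{jl}$ is then at most $5b\tau/(4m)<\beta/(8m)$, a contradiction.

Every solution thus spends one factor on each of the $m$ blocks and omits $Y$. Out-of-sample it is independent of $Y$, and assigns $Y$ the price zero. ■
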